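# Ego Networks Are Bayes-Optimal in Sparse Two-Block Models Whose Degree Gap Dominates Their Density Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-only graph contrastive learning represents a node by its ego network. In sparse graphs, it is not well understood when this loses information that the whole graph would provide. We study the two-block stochastic block model with arbitrary class sizes, optional node attributes, and edge probabilities $p/n$ and $q/n$ within the classes and $z/n$ between them. Let $d_0,d_1$ be the expected degrees and, for $p\ne q$, let $\kappa=\log(d_0/d_1)/\log(p/q)$. We first prove that if $\kappa\ge1/2$ or $\kappa\le-2000$, the ego network of radius $r$ attains the asymptotic Bayes error of the whole graph, up to a term exponentially small in $r$. The same holds for $p=q$ when degrees or attributes are informative. Neither large degree nor strong signal is assumed. Second, we show that some interval must be excluded: every $\kappa$ near zero occurs in a model where ego networks of any fixed radius are strictly suboptimal. Further, under the assumptions of the first result and for $pq\neq z^2$, a population contrastive loss on the two sides of a deleted edge yields a representation whose best linear classifier approaches the Bayes error.

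## 1 Introduction

A graph encoder that is meant to transfer between domains cannot rely on shared node attributes. GCC (Qiu et al., 2020) and SGCL (Ghose et al., 2023) therefore learn from structure alone. They replace each node by its *ego network*, generate views of it, and train the encoder to tell positive pairs of views from negative pairs. The encoder never sees more than a bounded neighbourhood.

Ghose et al. support this design with a theorem on the stochastic block model (SBM). Their two classes have different internal densities, so that local structure depends on the class. In dense graphs they show that ego networks and spectral crops preserve the label of the centre node. They leave aside the case where all edge probabilities tend to zero. They also leave aside whether the contrastive objective learns a good representation.

At bounded degree, no view determines the label. The appropriate question is whether the ego network is *as informative as the whole graph*. If it is, no global eigenvector or embedding can improve on a local classifier. Published answers require equal class sizes, together with either equal densities or diverging degree (Table 1).

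**Table 1:** Optimality of local classification in the two-block model.

| Result | Class sizes | Densities | Degree | Attributes |
|---|---|---|---|---|
| Mossel and Xu (2016) | equal | $p\ne q$ | $\to\infty$ | none |
| Abbe et al. (2021) | equal | $p=q$, signal outside a window | bounded | symmetric |
| Yu and Polyanskiy (2022) | equal | $p=q$ | bounded | symmetric |
| Theorem 1 | arbitrary | any with $\kappa\notin(-2000,\frac12)$ | bounded | arbitrary, or none if $d_0\ne d_1$ |

**Contributions.** We let class sizes and edge probabilities vary together, and organize this four-parameter family by the single ratio $\kappa$. *First*, we prove that ego networks are Bayes-optimal when $\kappa$ lies outside a bounded interval and degrees or attributes are informative. *Second*, we show that any such criterion must exclude an interval around zero. *Third*, we give a crop augmentation whose population contrastive loss reaches the optimum without using labels in pre-training. The first result is the main one.

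## 2 Related Work

**Local inference in block models.** Mossel, Neeman and Sly (2016) related optimal recovery to uniqueness of a belief propagation fixed point on a tree. Kanade, Mossel and Schramm (2016) asked when global information is unnecessary. Abbe et al. (2021) obtained a contraction from the Bhattacharyya coefficient. Yu and Polyanskiy (2022) settled the symmetric model through a comparison of symmetric channels. For $p=q$ and unequal sizes, Dominguez and Mourrat (2024) prove uniqueness at small signal.

**Unequal densities.** The closest work is that of Mossel and Xu (2016). They prove local optimality for equal sizes at diverging degree, where the recursion becomes one-dimensional, and study unequal sizes numerically. Montanari (2015) showed that local algorithms can be suboptimal for a small dense community. Our second result adapts that example, using a second-moment recursion of the kind in Hajek, Wu and Xu (2018).

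**Contrastive theory.** Conditionally independent views are known to give linearly useful representations (Tosh, Krishnamurthy and Hsu, 2021). Our third result combines this principle and the loss of HaoChen et al. (2021) with our first result.

**Positioning our work.** At bounded degree the recursion acts on distributions, and these are not symmetric. We study it through the Hellinger transform (Le Cam, 1986), whose symmetric version is familiar in coding theory (Richardson and Urbanke, 2008). In these coordinates a vertex acts by multiplication. An edge is diagonal, up to phases, in a basis of Meixner–Pollaczek polynomials. The key step, Lemma 5, is an inequality between these two actions that ignores phases. It is a ground-state inequality of Picone type, proved with the elementary half of the theorem of Nehari (1957).

## 3 Graph Contrastive Learning on Sparse Block Models

Fix $\pi_0,\pi_1>0$ with sum one, and $p,q,z>0$. Each of $n$ nodes independently receives the label $Y(v)=i$ with probability $\pi_i$. Given the labels, nodes $u,v$ are joined independently with probability $C_{Y(u)Y(v)}/n$, where

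$$C=\begin{pmatrix}p&z\\ z&q\end{pmatrix},\qquad d_0=\pi_0p+\pi_1z,\qquad d_1=\pi_0z+\pi_1q .$$

Each node also has a conditionally independent attribute with law $W_{Y(v)}$. The laws $W_0,W_1$ are arbitrary, and $W_0=W_1$ is the **structure-only** case. We call the model *locally informative* if $d_0\ne d_1$ or $W_0\ne W_1$. Otherwise, ego networks are asymptotically independent of the label.

The $r$-ego network of $v$ is the subgraph induced by the nodes within distance $r$, rooted at $v$ and carrying its attributes. For a uniformly random node, we consider three minimum probabilities of misclassification:

- $e_n^*$, given the whole graph and all attributes;
- $e_r$, given only the $r$-ego network, in the limit $n\to\infty$;
- $\tilde e_r$, given the whole graph, all attributes and the true labels of all nodes at distance at least $r$, in the same limit.

The limits exist by Lemma 1. The error $e_r$ is attained by $r$ rounds of belief propagation.

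## 4 Optimality of Ego Networks

### 4.1 Degree gap and density gap

Define

$$\kappa=\frac{\log(d_0/d_1)}{\log(p/q)},\qquad\text{with }\kappa=+\infty\text{ if }p=q .$$

**Theorem 1.** *Suppose the model is locally informative, and that $\kappa\ge1/2$ or $\kappa\le-2000$. Then $e_n^*$ converges to a limit $e^*$. There are $K<\infty$ and $\rho<1$, depending on the model, such that for all $r\ge1$,*

$$e^*-K\rho^r\le\tilde e_r\le e^*\le e_r\le e^*+K\rho^r .$$

Thus radius $O(\log(1/\epsilon))$ suffices for excess error $\epsilon$. This holds even against a competitor who is told every distant label.

The condition $\kappa\ge1/2$ is equivalent to the sign condition

$$(pq-z^2)\,(p-q)\,(\pi_0^2p-\pi_1^2q)\ge0 .$$

For $pq>z^2$, it says that the denser class has at least as many internal edges as the other, in expectation. This includes every such model in which the larger class is the denser one, however unequal the sizes. It also includes the sparse form of the model of Ghose et al.

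### 4.2 Necessity of an excluded interval

**Theorem 2.** *There is $c>0$ such that, for every $\kappa_0\in(-c,c)$, some structure-only model with $\kappa=\kappa_0$ satisfies $\limsup_n e_n^*<\inf_r e_r$.*

For $\kappa_0\ne0$ these models are locally informative. Consider the set of values of $\kappa$ at which global information helps in some locally informative model. By Theorems 1 and 2, this set is bounded and contains a punctured neighbourhood of zero.

### 4.3 Cropping at an edge

Choose a uniformly random oriented edge $(u,v)$ and delete it. Let $A,B$ be the $r$-ego networks of $u,v$ in the remaining graph. We call this positive pair an **edge crop**.

As $n\to\infty$, the two root labels have law proportional to $\pi_iC_{ij}\pi_j$. Given these labels, $A$ and $B$ are independent and are distributed as ordinary ego networks. Under this limiting law, let $B^-$ be an independent copy of $B$. For square-integrable encoders $F,F'$ with values in $\mathbb R^k$, $k\ge2$, define

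$$\mathcal L(F,F')=-2\,\mathbb E\langle F(A),F'(B)\rangle+\mathbb E\langle F(A),F'(B^-)\rangle^2 .$$

**Theorem 3.** *Assume the hypotheses of Theorem 1, $pq\ne z^2$ and $r\ge1$. If $(F,F')$ is within $\epsilon$ of the minimum of $\mathcal L$, then some affine classifier applied to $F$ of the $r$-ego network has limiting error at most $e^*+K'(\rho^r+\sqrt\epsilon)$. The constant $K'$ depends only on the model.*

## 5 Conclusion

In a locally informative two-block model of bounded degree, global structure can improve on ego networks only if $-2000<\kappa<1/2$. Outside this interval, and for $pq\ne z^2$, two output dimensions and one crop augmentation suffice to approach the Bayes error at the population level.

**Limitations.** We do not determine which models inside the interval are locally optimal. The constant $2000$ is not optimized, and we do not claim that $1/2$ is best possible. The proofs use two classes in an essential way. Theorem 3 does not address optimization or sample size.

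---

# Supplementary Materials

## List of contents

- Section S1 reduces the problem to a recursion on trees.
- Section S2 factorizes the edge operator.
- Section S3 proves the inequalities that hold at a fixed point.
- Section S4 shows that the recursion contracts at every informative fixed point.
- Section S5 proves the three theorems.

## S1 From the graph to a tree

Put $M_{ij}=C_{ij}\pi_j$. Consider the tree whose root label has law $\pi$, and in which a node of label $i$ has an independent $\mathrm{Poisson}(M_{ij})$ number of children of label $j$. Attributes are drawn as before.

Let $b_r$ be the posterior probability of root label $0$, given the tree and its attributes to depth $r$. Let $\tilde b_r$ be the posterior when the labels at depth $r$ are also given. The following reduction is standard (compare Mossel and Xu, 2016).

**Lemma 1.** *We have $e_r=\mathbb E\min(b_r,1-b_r)$ and $\tilde e_r=\mathbb E\min(\tilde b_r,1-\tilde b_r)$. Moreover, $\tilde e_r\le\liminf e_n^*\le\limsup e_n^*\le e_r$.*

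**Proof.** By breadth-first exploration and Poisson approximation, the labelled $r$-ego network converges in total variation to the tree of depth $r$. This gives the first formula.

Let $S$ be the set of nodes at distance less than $r$. Condition on the graph, the attributes and the labels outside $S$. The conditional law of the labels in $S$ is proportional to the product of four kinds of factor:

- their priors;
- their attribute likelihoods;
- $C_{Y(u)Y(v)}$ for each edge meeting $S$;
- $1-C_{Y(u)Y(v)}/n$ for each non-edge meeting $S$.

The size of the ego network is tight, and the class frequencies converge to $\pi$. So the non-edges contribute $(1+o(1))\prod_{u\in S}e^{-d_{Y(u)}}$ in probability, uniformly over the labels in $S$. The resulting law is the tree posterior given the labels at depth $r$. This gives the second formula. The inequalities hold because more information cannot increase the Bayes error. ∎

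For a pair $P=(P_0,P_1)$ of finite measures, written as densities with respect to a common measure, define the Hellinger transform

$$\hat P(s)=\int P_0^{\,s}P_1^{\,1-s}.$$

Unless stated otherwise, $s=\frac12+i\omega$ with $\omega\in\mathbb R$. Write $\gamma=s(1-s)=\frac14+\omega^2$. Let $\mathbb E_\omega$ denote the average against the probability density $\operatorname{sech}\pi\omega$. The Fourier transform of this density and its second derivative give

$$\mathbb E_\omega e^{i\omega\ell}=\operatorname{sech}\tfrac\ell2,\qquad \mathbb E_\omega[2\gamma e^{i\omega\ell}]=\operatorname{sech}^3\tfrac\ell2,\qquad \mathbb E_\omega\hat P=\int\frac{2P_0P_1}{P_0+P_1}.\tag{1}$$

Suppose that $P_i$ is the law of the observed subtree of a node of label $i$. The subtrees of the children of such a node form a Poisson process of intensity $\nu_i$, where $\nu=MP$. The transform of this pair of processes is $e^{\psi}$, with

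$$\psi=\hat\nu-sd_0-(1-s)d_1 .$$

Let $P^r$ and $\tilde P^r$ be the pairs of laws of the observations that define $b_r$ and $\tilde b_r$. Both satisfy

$$\hat P^{r+1}=\hat W e^{\psi_r},\qquad |\hat W|\le1,\tag{2}$$

where $\psi_r$ is computed from the pair at depth $r$.

The central quantity is $x=-\operatorname{Re}\psi$. With $\bar d=(d_0+d_1)/2$ and $L=\log(\nu_0/\nu_1)$,

$$x(\omega)=\bar d-\operatorname{Re}\hat\nu=\int\sqrt{\nu_0\nu_1}\,\big(\cosh\tfrac L2-\cos\omega L\big).\tag{3}$$

This function is even and bounded. Its minimum is $x_0=x(0)$, which is positive unless $\nu_0=\nu_1$.

## S2 Factorizing the edge operator

Set

$$d=\sqrt{\pi_0\pi_1}\,(\sqrt{pq}+z),\quad \theta=\frac{\sqrt{pq}-z}{\sqrt{pq}+z},\quad \eta=\tfrac12\log\frac pq,\quad \xi=\eta+\log\frac{\pi_0}{\pi_1},\quad \Lambda=d\theta^2 .$$

With $D_a=\operatorname{diag}(e^{a/2},e^{-a/2})$, direct multiplication gives

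$$M=d\,D_\eta S_\theta D_\xi,\qquad S_\theta=\frac12\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix}.$$

Taking row sums, we find for $p\ne q$ that

$$\kappa=\frac12+\frac{\operatorname{artanh}(\theta\tanh(\xi/2))}{\eta}.\tag{4}$$

So $\kappa\ge1/2$ means $\theta\eta\xi\ge0$, which is the sign condition of Section 4.1.

Applying $D_a$ to a pair multiplies its transform by the phase $e^{ia\omega}$. To describe $S_\theta$, let

$$\mathcal H=L^2(w\,d\omega),\qquad w=\frac1{s(1-s)\sin\pi s}=\frac{\operatorname{sech}\pi\omega}{\gamma}.$$

Define polynomials $h_k(s)$ by

$$f_a(s)=1+a(2s-1)-(1+a)^s(1-a)^{1-s}=\sum_{k\ge2}a^kh_k(s).$$

Then $h_2=2\gamma$ and $h_k(1-s)=(-1)^kh_k(s)$.

**Lemma 2.** *The $h_k$ form an orthogonal basis of $\mathcal H$. Let $\mathbf N$ be the self-adjoint operator with $\mathbf Nh_k=kh_k$.*

*(a) If pairs $R,R'$ have the same two total masses, then $\hat R-\hat R'\in\mathcal H$ and $\widehat{S_\theta R}-\widehat{S_\theta R'}=\theta^{\mathbf N}(\hat R-\hat R')$.*

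*(b) For a polynomial $\phi$ vanishing at $0$ and $1$, we have $(2\mathbf N-1)\phi(s)=-s\phi(s-1)-(1-s)\phi(s+1)$.*

**Proof.** We have $\partial_a^2f_a=4\gamma(1-a^2)^{-3/2}e^{2i\omega\operatorname{artanh}a}$, which is a Meixner–Pollaczek generating function. By (1), for real $a,a'$,

$$\langle\partial_a^2f_a,\partial_{a'}^2f_{a'}\rangle=8(1-aa')^{-3}.$$

Comparing coefficients gives orthogonality and $\|h_k\|^2=4/(k(k-1))$. The polynomial $h_k/\gamma$ has degree $k-2$, and the weight decays exponentially, so the system is complete. The series for $f_a$ converges in $\mathcal H$, uniformly for $|a|\le1$.

For (a), put $\lambda=(R_0+R_1)/2$ and $a=(R_0-R_1)/(R_0+R_1)$. Then

$$\hat R=s\!\int\! R_0+(1-s)\!\int\! R_1-\int f_a\,\lambda .$$

The matrix $S_\theta$ fixes $\lambda$ and replaces $a$ by $\theta a$, and $f_{\theta a}=\theta^{\mathbf N}f_a$.

For (b), substitution shows that $(2a\partial_a-1)f_a(s)=-sf_a(s-1)-(1-s)f_a(s+1)$. Now compare coefficients. ∎

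We write $E=d|\theta|^{\mathbf N}=\Lambda|\theta|^{\mathbf N-2}$. This is a positive compact operator of norm $\Lambda$.

## S3 Inequalities at a fixed point

Throughout Sections S3 and S4, we assume that $\theta\ne0$, that $\kappa\notin(-2000,\frac12)$, and that $P$ is a pair of probability measures with

$$|\hat P|\le e^{-x},\qquad x_0>0.\tag{5}$$

Here $x$ is defined from $\nu=MP$ by (3). Put

$$v=\mathbb E_\omega x,\qquad m_*=\cosh\tfrac\xi2,\qquad m=m_*^{499/500},\qquad \sigma_*=m_*^2-1,\qquad\sigma=m^2-1 .$$

### S3.1 Averaged inequalities

**Lemma 3.** *We have $v\le2x_0$ and $\mathbb E_\omega e^{-x}\le1/(1+v)$. For all $t\ge0$,*

$$\mathbb E_\omega[xe^{-tx}]\ge v\,\mathbb E_\omega[2\gamma e^{-tx}].\tag{6}$$

**Proof.** Write $a=\cosh(L/2)$ and $c=\cosh(\ell/2)$. By (1), the bracket in (3) has average $a-1/a\le2(a-1)$. This gives $v\le 2x_0$. Also by (1),

$$\mathbb E_\omega[(a-\cos\omega L)e^{i\omega\ell}]=\frac{a(a^2-1)}{c(a^2+c^2-1)}\ge\frac{a-1/a}{c^3},$$

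because $a^2+c^2-1\le a^2c^2$.

Expand $e^{-tx}=e^{-t\bar d}e^{t\operatorname{Re}\hat\nu}$ as a power series. This shows that $e^{-tx}=\int e^{i\omega\ell}\,\mu_t(d\ell)$ for a symmetric positive measure $\mu_t$ with $\int c\,d\mu_t=1$. Integrating the last inequality against $\sqrt{\nu_0\nu_1}$ and $\mu_t$ proves (6).

Finally, let $y(t)=\mathbb E_\omega e^{-tx}=\int c^{-1}d\mu_t$. By (6) and Cauchy–Schwarz, $-y'\ge v\int c^{-3}d\mu_t\ge vy^2$. Since $y(0)=1$, we get $y(1)\le1/(1+v)$. ∎

The next lemma is the only place where the condition on $\kappa$ is used.

**Lemma 4.** *We have $\bar d\ge dm$ and $v\ge\Lambda(m-\mathbb E_\omega e^{-x})$. Consequently, for every $\omega$,*

$$\Lambda\le1+v\le1+2x,\qquad m\le\frac{2x}\Lambda+\frac1{1+2x}.\tag{7}$$

**Proof.** Let $c_0,c_1$ be the column sums of $M$. Put $a_0=M_{00}-M_{10}$, $a_1=M_{11}-M_{01}$ and $V=\frac12(a_0^2/c_0+a_1^2/c_1)$. Since $a_0c_1+a_1c_0=2\det M$, equation (1) gives

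$$v=\int\frac{(a_0P_0-a_1P_1)^2}{2(c_0P_0+c_1P_1)}=V-\frac{2(\det M)^2}{c_0c_1}\int\frac{P_0P_1}{c_0P_0+c_1P_1}=V-\frac{(\det M)^2}{(c_0c_1)^{3/2}}\,\mathbb E_\omega\big[(c_0/c_1)^{i\omega}\hat P\big].$$

Here $\det M=d^2\theta$ and $c_0c_1=d^2(\cosh^2\frac\eta2-\theta^2\sinh^2\frac\eta2)\ge d^2$. So (5) gives $v\ge V-\Lambda\mathbb E_\omega e^{-x}$.

We next show that $\bar d/d$ and $V/\Lambda$ are both at least $m$. Let $J=\operatorname{artanh}|\theta|$ and $a=|\eta|/2$. Let $t=\pm\tanh(|\xi|/2)$, with the minus sign exactly when $\theta\eta\xi<0$. Both ratios have the form

$$\frac{m_*}{f(J)}\Big[\frac{1+t}2f(J+a)+\frac{1-t}2f(J-a)\Big],$$

with $f=\cosh$ and $f=\cosh-\operatorname{sech}$ respectively. Both functions are even and convex, so the ratios are at least $m_*f(J+ta)/f(J)$. If $t\ge0$, this is at least $m_*$.

If $t<0$, then $\kappa\le-2000$, and (4) gives $a\le\operatorname{artanh}|\theta t|/4000$. Thus $a\le J/2$ and, by convexity of artanh, $a\le|\theta\xi|/8000$. On $[J/2,J]$ we have $(\log f)'\le2\coth(J/2)\le4/|\theta|$. Therefore

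$$\log\frac{f(J+ta)}{f(J)}\ge-\frac{|t\xi|}{2000}\ge-\frac{\log m_*}{500},$$

where the last step uses $\log\cosh u\ge\frac12u\tanh u$. This proves the first two claims.

By Lemma 3, the convex function $g(u)=u/\Lambda+1/(1+u)$ satisfies $g(v)\ge m\ge1=g(0)$. Since $v>0$, this gives $\Lambda\le1+v$. It also shows that $g$ is nondecreasing beyond $v$, so $g(2x)\ge m$. ∎

### S3.2 The ground-state inequality

Define

$$\mathcal R(\omega)=\theta^2\,\frac{1+2\sigma_*-e^{-2x}}{1+2\sigma_*-(m-x/d)_+^2}.$$

Since $x\ge x_0>0$ and $m^2\le1+2\sigma_*$, the function $\log\mathcal R$ is bounded.

**Lemma 5.** *As quadratic forms on $\mathcal H$, we have $\log(1/|\theta|)\,(\mathbf N-2)\ge\log\mathcal R$.*

**Proof.** It suffices to test against polynomials $\phi$ vanishing at $0$ and $1$, since these form a core for $\mathbf N$. Put $\phi^*(s)=\overline{\phi(1-\bar s)}$. This polynomial equals $\bar\phi$ on the line $\operatorname{Re}s=\frac12$.

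*Step 1: moving to the boundary of the strip.* On the line $s=1+i\omega$, we have $sw(s)=-1/(\omega\sinh\pi\omega)$ and $\phi^*(s)=\overline{\phi(i\omega)}$.

Expand $\langle\phi,(2\mathbf N-1)\phi\rangle$ by Lemma 2(b). Move the contour of the first term to $\operatorname{Re}s=1$ and that of the second to $\operatorname{Re}s=0$. The zeros of $\phi$ and $\phi^*$ cancel the double poles of $w$, and the integrands decay exponentially. The result is

$$\langle\phi,(2\mathbf N-1)\phi\rangle=\int\frac{|\phi(i\omega)|^2+|\phi(1+i\omega)|^2}{\omega\sinh\pi\omega}\,d\omega .$$

Let $B$ be analytic and bounded on $\frac12\le\operatorname{Re}s\le1$, with $|B|\le1$ on $\operatorname{Re}s=1$. The same shift gives

$$\int sB\,|\phi|^2w\,d\omega=-\int\frac{B(1+i\omega)\,\phi(1+i\omega)\,\overline{\phi(i\omega)}}{\omega\sinh\pi\omega}\,d\omega .$$

Comparing the two displays by the arithmetic–geometric mean inequality, we obtain

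$$2\mathbf N\ge1-2\operatorname{Re}(sB).\tag{8}$$

*Step 2: choosing $B$.* For $t\ge 0$, let $F_t$ be the transform of $S_{e^{-2t}}D_\xi P$. For $t>0$ this pair has bounded log-likelihood ratio. So $F=F_t$ is entire and bounded on vertical strips, and differentiation gives

$$\partial_tF(s)=sF(s-1)+(1-s)F(s+1)-F(s).$$

The two total masses $\alpha_0,\alpha_1$ start at $e^{\pm\xi/2}$ and are averaged by the flow. Hence $\alpha_0^2+\alpha_1^2\le2\cosh\xi$.

Fix $A>\cosh\xi$ and define

$$Z_t(s)=A-F(s)F(1-s),\qquad B(s)=1-\frac{F(1-s)F(s-1)+F(s)F(2-s)-2F(s)F(1-s)}{Z_t(s)} .$$

For $0\le\operatorname{Re}s\le1$, Hölder's inequality gives $|F(s)F(1-s)|\le\alpha_0\alpha_1<A$. So $B$ is analytic and bounded there.

On $\operatorname{Re}s=1$, write $a=F(s)$, $b=F(1-s)$ and $\Sigma=|a|^2+|b|^2$. Then $\Sigma\le\alpha_0^2+\alpha_1^2<2A$, $F(2-s)=\bar a$ and $F(s-1)=\bar b$. Thus $B=(A-\Sigma+ab)/(A-ab)$, and

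$$|A-ab|^2-|A-\Sigma+ab|^2=(2A-\Sigma)(\Sigma-2\operatorname{Re}ab)\ge0 .$$

So $|B|\le1$ on this line, and (8) applies.

*Step 3: integrating along the flow.* On $\operatorname{Re}s=\frac12$, we have $\bar s=1-s$ and $Z_t=A-|F_t|^2$. The conjugate of $(1-s)F(s+1)F(1-s)$ is $sF(2-s)F(s)$. The equation for $\partial_tF$ therefore gives

$$\partial_t|F|^2=2Z_t\operatorname{Re}\big(s(1-B)\big).$$

Hence (8) reads $2\mathbf N\ge-\partial_t\log Z_t$.

Integrate from $0$ to $T$, where $e^{-2T}=|\theta|$, using bounded convergence at $t=0$. This yields

$$\log(1/|\theta|)\,\mathbf N\ge\log(Z_0/Z_T).$$

By (5), $|F_0|=|\hat P|\le e^{-x}$. Changing the sign of $\theta$ only exchanges the two measures. So, by (3) and Lemma 4,

$$|F_T|=|\hat\nu|/d\ge(\bar d-x)/d\ge m-x/d .$$

Insert these bounds and let $A$ decrease to $\cosh\xi=1+2\sigma_*$. ∎

### S3.3 A pointwise inequality

**Lemma 6.** *If $\Lambda>1$ and $\theta^2\ge5/8$, then $1+\log\mathcal R>\Lambda e^{-x}$ for every $\omega$.*

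**Proof.** Put $u=\Lambda e^{-x}$, $y=x/\Lambda$ and $\beta=\theta^{-2}\le8/5$. Then $uy=xe^{-x}\le1/e$ and $x/d=y/\beta$. The claim is

$$2\beta(\sigma_*-\sigma)+\beta\sigma+\beta\big(m^2-(m-y/\beta)_+^2\big)<e^{1-u}\big(2\sigma_*+1-e^{-2x}\big).\tag{9}$$

The left side increases with $\beta$, so take $\beta=8/5$. The derivative of its last term with respect to $m^2$ is $\min(y/m,\beta)$. The left side is therefore at most $Q+k(y)$, where

$$Q=\tfrac{16}5(\sigma_*-\sigma)+\sigma\big(\tfrac85+\min(y,\tfrac85)\big),\qquad k(y)=\tfrac85\big(1-(1-\tfrac58y)_+^2\big).$$

The function $k$ is nondecreasing and concave, and $k(0)=0$.

*Bounding $Q$.* If $u\le2/5$, then $Q\le\frac{16}5\sigma_*\le2\sigma_*e^{1-u}$.

If $u>2/5$, then $y<1$, and $m<3$ by (7). Thus

$$\sigma_*-\sigma=m^2\big((1+\sigma)^{1/499}-1\big)\le\sigma/55 .$$

Since $\frac25-\frac6{275}>\frac1e$, it follows that

$$Q=2\sigma_*+\tfrac65(\sigma_*-\sigma)+\sigma(y-\tfrac25)\le2\sigma_*+\sigma(y-\tfrac1e)\le2\sigma_*+\sigma\,\frac{1-u}{eu}.$$

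In summary, $Q\le2\sigma_*e^{1-u}$ when $u<1$, and $Q\le2\sigma_*$ when $u\ge1$.

*The case $u<1$.* It remains to show that $k(y)<e^{1-u}(1-e^{-2x})$. Put $t=-\log u\in(0,x)$ and $a=1-u$.

As a power series in $a$, the function $2t-\frac58t^2$ has coefficients $(2-\frac54H_{j-1})/j$, where $H_j$ is the harmonic number. These are $2,\frac38,\frac1{24}$, and negative afterwards. Hence

$$2t-\tfrac58t^2\le2a+\tfrac5{12}a^2<a(2-a)\big(1+a+\tfrac{a^2}2\big)\le e^{1-u}(1-e^{-2t}).$$

The right side is an increasing function of $t$, and $k$ is constant beyond $8/5$. So $k(t)<e^{1-u}(1-e^{-2t})$ for all $t>0$.

If $y\le t$, monotonicity finishes the case. If $y>t$, concavity gives

$$k(y)\le\frac yt\,k(t)<e^{1-u}\,2uy\,\frac{\sinh t}t\le e^{1-u}\,2uy\,\frac{\sinh x}x=e^{1-u}(1-e^{-2x}).$$

*The case $u\ge1$.* Now $k(y)=2y-\frac58y^2$. We use the three inequalities

$$e^{1-u}\ge2-u,\qquad 1-e^{-2x}\ge2uy,\qquad ue^{1-u}\ge1-\tfrac12(u-1)^2 .$$

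They reduce (9) to

$$2\sigma_*(u-1)+y(u-1)^2<\tfrac58y^2.\tag{10}$$

Let $U=(1+2x)e^{-x}\le2e^{-1/2}<1.22$. By (7), we have $u\le U$ and

$$m-1\le2y(1-u/U)\le2y(U-u)<0.17 .$$

Hence $2\sigma_*\le\frac{112}{55}(m+1)(m-1)\le9y(U-u)$. Maximizing a quadratic in $u$ shows that the left side of (10) is at most $\frac{81}{32}y(U-1)^2$.

From $e^x\ge1+x+x^2/2$ and (7),

$$U-1\le\frac x{1+2x}\Big(1+\frac{x/2-3x^2/2}{1+x+x^2/2}\Big)\le\frac{25}{24}\,y .$$

Since $\frac{81}{32}\cdot0.22\cdot\frac{25}{24}<0.59<\frac58$, inequality (10) follows. ∎

## S4 Contraction

**Proposition 7.** *Under the assumptions of Section S3, $\|E^{1/2}e^{-x}E^{1/2}\|<1$.*

**Proof.** If $\Lambda\le1$, the norm is at most $e^{-x_0}<1$. So assume $\Lambda>1$. The operator is compact, so a strict inequality for each nonzero vector suffices.

**Case $\theta^2\ge5/8$.** Let $\|g\|=1$ and $\phi=E^{1/2}g$. By $e^t\ge1+t$ and Lemmas 5 and 6,

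$$\Lambda=\big\||\theta|^{-(\mathbf N-2)/2}\phi\big\|^2\ge\int(1+\log\mathcal R)|\phi|^2w>\Lambda\int e^{-x}|\phi|^2w .$$

**Case $\theta^2<5/8$.** The operator has the same norm as $e^{-x/2}Ee^{-x/2}$, which preserves parity in $\omega$. By (7), $\Lambda e^{-x_0}<1.22$. On odd functions $\mathbf N\ge3$, so the norm there is at most $1.22\sqrt{5/8}<1$.

On even functions, $E\le b+\frac38\Lambda\Pi$, where $b=\frac58\Lambda<e^{x_0}$ and $\Pi$ is the projection onto $h_2$. Let $f=1/(e^x-b)$. By Cauchy–Schwarz,

$$\langle\phi,\Pi\phi\rangle\le\mathbb E_\omega[2\gamma f]\int(e^x-b)|\phi|^2w .$$

It therefore suffices to show that $\frac38\Lambda\,\mathbb E_\omega[2\gamma f]<1$.

Put $\bar y=\mathbb E_\omega e^{-x}$. Lemmas 3 and 4 give $\Lambda\bar y\le1$ and $v\ge\Lambda(1-\bar y)$. Since $f=\sum_{j\ge0}b^je^{-(j+1)x}$, inequality (6) gives $v\,\mathbb E_\omega[2\gamma f]\le\mathbb E_\omega[xf]$. So it is enough to prove

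$$\tfrac38\,\mathbb E_\omega[xf]<1-\bar y.\tag{11}$$

*Suppose $\Lambda\le8/5$,* so that $b\le1$. We have $xf=\Phi(e^{-x})$, with $\Phi(a)=-a\log a/(1-ba)$. For $\zeta>1$,

$$\zeta\,\Phi(1/\zeta)=\int_0^\infty\frac{\zeta\,dt}{(\zeta+t)(b+t)}+\frac{\zeta\log b}{\zeta-b}.$$

Both terms are concave in $\zeta$, so $\Phi$ is concave on $(0,1)$. Jensen's inequality and $b\bar y\le5/8$ give

$$\tfrac38\,\mathbb E_\omega[xf]\le-\bar y\log\bar y<1-\bar y .$$

*Suppose $\Lambda>8/5$,* so that $x\ge0.3$ by (7). We claim that

$$\tfrac34x<\big(e^x-\tfrac58\Lambda\big)\big(1+(\Lambda-2)e^{-x}\big).\tag{12}$$

The right side is concave in $\Lambda$, so we check the endpoints of $[8/5,\,1+2x]$.

At $\Lambda=8/5$, the right side is $(e^x-1)(1-\frac25e^{-x})\ge1.15x\cdot0.69>\frac34x$.

At $\Lambda=1+2x$, the right side minus the left side, multiplied by $8e^x$, equals

$$8e^{2x}-13e^x+5-20x^2\ge x\big(3-\tfrac{21}2x+\tfrac{17}2x^2+4x^3\big)\ge x\big(3-\tfrac{23}2x+\tfrac{25}2x^2\big)>0 .$$

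Here we dropped positive Taylor terms and used $4x^3\ge4x^2-x$. The last quadratic has negative discriminant.

Multiplying (12) by $f/2$ and averaging gives

$$\tfrac38\mathbb E_\omega[xf]<\tfrac12(1+\Lambda\bar y)-\bar y\le1-\bar y .$$

This is (11). ∎

## S5 Proofs of the theorems

### S5.1 Proof of Theorem 1

Let $\Delta_r$ be the difference of the transforms of $P^r$ and $\tilde P^r$. By (2) and Lemma 2(a),

$$\Delta_{r+1}=T_r\,e^{i\eta\omega}\,d\,\theta^{\mathbf N}\big(e^{i\xi\omega}\Delta_r\big),\qquad T_r=\hat W\int_0^1e^{t\psi_r+(1-t)\tilde\psi_r}\,dt.\tag{13}$$

By convexity, $|T_r|\le\frac12(e^{-x_r}+e^{-\tilde x_r})$, where $x_r=-\operatorname{Re}\psi_r$ and $\tilde x_r=-\operatorname{Re}\tilde\psi_r$. We show that $\|\Delta_r\|$ decays geometrically. If $\theta=0$, then $\Delta_r=0$ for $r\ge1$. So assume $\theta\ne0$.

**Limits.** The sequence $b_r$ is a martingale. By the Markov property, $\tilde b_r$ is also the posterior given the whole tree, all attributes and all labels at depth at least $r$. It is therefore a reverse martingale. Both sequences converge almost surely to posteriors, which define limiting pairs $P$ and $\tilde P$.

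The transforms of a pair and of its image under $M$ are expectations of bounded continuous functions of the posterior. Hence $x_r\to x$ and $\tilde x_r\to\tilde x$ pointwise and boundedly. Both limiting pairs satisfy $\hat P=\hat We^{\psi}$.

Both also satisfy (5). Indeed, $x(0)=0$ would force $\nu_0=\nu_1$. Then $d_0=d_1$ and, since $\det M\ne0$, also $P_0=P_1$. This gives $\hat W(\frac12)=1$, so $W_0=W_1$. That contradicts local informativeness.

**Geometric decay.** Put $g_r=E^{1/2}(e^{i\xi\omega}\Delta_r)$. We have $d\theta^{\mathbf N}=E^{1/2}(\operatorname{sign}\theta)^{\mathbf N}E^{1/2}$, and the middle factor is unitary. So (13) and Cauchy–Schwarz give

$$\|g_{r+1}\|\le\tfrac12\Big(\|E^{1/2}e^{-x_r}E^{1/2}\|+\|E^{1/2}e^{-\tilde x_r}E^{1/2}\|\Big)\|g_r\| .$$

The multiplication operators converge strongly and $E^{1/2}$ is compact, so the two norms converge. By Proposition 7, both limits are less than one. Thus $\|g_r\|$ decays geometrically, and so does $\|\Delta_{r+1}\|\le\sqrt\Lambda\,\|g_r\|$.

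**Errors.** The posterior $b_r$ is a conditional expectation of $\tilde b_r$. By (1),

$$\mathbb E(\tilde b_r-b_r)^2=\mathbb E\,b_r(1-b_r)-\mathbb E\,\tilde b_r(1-\tilde b_r)=\tfrac12\sqrt{\pi_0\pi_1}\;\mathbb E_\omega\big[(\pi_0/\pi_1)^{i\omega}\Delta_r\big]\le\|\Delta_r\| .$$

Hence $e_r-\tilde e_r\le\mathbb E|\tilde b_r-b_r|\le K\rho^r$. Lemma 1 completes the proof. ∎

### S5.2 Proof of Theorem 2

Fix a small $\epsilon>0$. Take

$$\pi_0=\epsilon,\qquad z=\frac1{8\epsilon^2},\qquad p=2z,\qquad q=(1+a\epsilon)z,\quad a\in[0,2].$$

Then $p>q$, and $d_0-d_1=\epsilon z(1-a(1-\epsilon))$ changes sign on $[0,2]$. By continuity, $\kappa$ takes every value in an interval around zero.

**Ego networks.** Let $\chi_r$ be the chi-squared divergence of $P_0^r$ from $P_1^r$, so that $\chi_0=0$. We have

$$\nu_0-\nu_1=(d_0-d_1)P_1^r+\epsilon z(P_0^r-P_1^r),\qquad \nu_1\ge\tfrac z2P_1^r,\qquad |d_0-d_1|\le\epsilon z .$$

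The formula for $\psi$, evaluated at $s=2$, gives

$$\log(1+\chi_{r+1})=\int\frac{(\nu_0-\nu_1)^2}{\nu_1}\le2\epsilon^2z(1+\chi_r)=\frac{1+\chi_r}4 .$$

By induction, $\chi_r\le1$. With $\ell=P_0^r/P_1^r$,

$$e_r=\pi_0-\int(\pi_0\ell-\pi_1)_+P_1^r\ge\pi_0-\frac{\pi_0^2(1+\chi_r)}{4\pi_1}\ge\epsilon-\epsilon^2 .$$

**The whole graph.** Search for a set of $\lfloor\epsilon n\rfloor$ nodes that spans at least $n/9$ edges. Label it $0$, and label the other nodes $1$. Such a set exists with high probability, since class $0$ has $(\epsilon+o(1))n$ nodes and spans $(\frac18+o(1))n$ edges.

Now consider a set of this size with at most two thirds of its nodes in class $0$. Given the labels, its expected number of edges is at most $\frac n{16}(\frac{13}9+2\epsilon)\le\frac n{10}$. By Chernoff's bound, it spans $n/9$ edges with probability at most $e^{-c'n}$, for an absolute constant $c'>0$.

There are at most $(e/\epsilon)^{\epsilon n}$ such sets. For small $\epsilon$, with high probability none of them qualifies. Therefore $\limsup e_n^*\le\frac23\epsilon<\epsilon-\epsilon^2$. ∎

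### S5.3 Proof of Theorem 3

Let $\varpi_{ij}\propto\pi_iC_{ij}\pi_j$ be the law of the two root labels, with marginals $\varpi_i\propto\pi_id_i$. Let $b(A)$ be the posterior of label $0$ under the prior $(\varpi_0,\varpi_1)$, and put $g=b-\varpi_0$. Norms below are in $L^2$ of the law of $A$, or of its product with itself.

By conditional independence, the density of $(A,B)$ with respect to $(A,B^-)$ is

$$\mathcal K(A,B)=1+\lambda\,g(A)g(B),\qquad\lambda=\frac{\det\varpi}{(\varpi_0\varpi_1)^2}\ne0 .$$

Thus $\mathcal L=\|\langle F,F'\rangle-\mathcal K\|^2-\|\mathcal K\|^2$. The first term vanishes for $F=(1,g)$ and $F'=(1,\lambda g)$. For the given encoders it is therefore at most $\epsilon$.

Put $a=\mathbb E[F'(B)g(B)]/(\lambda\|g\|^2)$. Since $g$ has mean zero, Cauchy–Schwarz gives

$$\|\langle F,a\rangle-g\|\le\frac{\sqrt\epsilon}{|\lambda|\,\|g\|}.$$

The norm $\|g\|$ is nondecreasing in $r$. It is positive at $r=1$, by local informativeness.

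The signed measure $\pi_0P_0^r-\pi_1P_1^r$ is a fixed positive multiple of $g-g_*$ times the law of $A$, where $g_*=d_0/(d_0+d_1)-\varpi_0$. So the Bayes rule chooses label $0$ when $g\ge g_*$.

Use instead the rule $\langle F,a\rangle\ge g_*$. Wherever the two rules disagree, $|g-g_*|\le|\langle F,a\rangle-g|$. The error of this rule therefore exceeds $e_r$ by at most a constant times $\sqrt\epsilon$. Theorem 1 gives $e_r\le e^*+K\rho^r$. ∎
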